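# Optimal two-sample mean test under spiked covariance at very small significance levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study tests of the equality of two $p$-variate normal means when the covariance matrix has a few unknown spikes. The existing power formulas for this problem concern a fixed level $\alpha$. We construct a statistic that is exactly standard normal under the null hypothesis for every covariance matrix. Its power is obtained uniformly in $\alpha\in(0,1)$, for both local and distant alternatives. No relation between $p$ and the sample size $n$ is needed, and the spikes may have any size. No test that keeps its level in the presence of one further spike has larger asymptotic maximin power. The result has a sharp threshold: if $p/n\to\infty$ and $\alpha=e^{-cn}$, the power available with known covariance is attainable for $c<1/4$ and unattainable for $c>1/4$.

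*Keywords:* high dimension, large deviations, maximin power, mean test, spiked covariance

## 1. Introduction

Let $X_{j1},\dots,X_{jn_j}$, $j=1,2$, be independent samples from $N_p(\mu_j,\Sigma_j)$, with all parameters unknown, and let $n=n_1+n_2$. The problem is to test

$$H_0:\mu_1=\mu_2\quad\text{vs.}\quad H_1:\mu_1\ne\mu_2. \tag{1}$$

Hotelling's statistic does not exist for $p>n-2$. Bai and Saranadasa (1996) and Chen and Qin (2010) therefore used estimators of $\|\mu_1-\mu_2\|^2$ such as

$$T_{CQ}=\|\bar X_1-\bar X_2\|^2-\operatorname{tr}S_1/n_1-\operatorname{tr}S_2/n_2,$$

where $S_j$ are the sample covariance matrices. A few large eigenvalues inflate the variance of $T_{CQ}$. In the manuscript *High-dimensional two-sample test under spiked covariance*, called WX below, Wang and Xu project the data off the estimated principal space before forming it. Their main result (Theorems 3 and 4) is asymptotic normality under local alternatives, with power

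$$\Phi\Big(-\Phi^{-1}(1-\alpha)+\frac{\|\tilde V^T(\mu_1-\mu_2)\|^2}{\sigma^2\sqrt{2\tau^2p}}\Big). \tag{2}$$

Here $\tau=1/n_1+1/n_2$, $\sigma^2$ is the noise variance, and $\tilde V$ spans the complement of the principal space. They assume $p=o(n^2)$ and spikes of order at least $\sqrt p$.

Later work weakened these assumptions. Wang and Xu (2018) examined the role of $p/n^2$, and Aoshima and Yata (2018) used noise-reduced eigenvectors. The closest result is Theorem 3 of P. Wang (2026). It gives a rotation test, valid in finite samples, that attains the known-covariance maximin power for $n=o(p)$. It allows $o(\sqrt n)$ spikes of any size and a nonspherical background.

These power results keep $\alpha$ fixed. Yet when $10^4$ gene sets are screened with 40 subjects, a Bonferroni correction gives $\log(1/\alpha)\approx12$, which is comparable with $n$. Level-dependent bounds on the separation distance are known up to constants; see Blanchard and Fermanian (2023) and, for the Gaussian mean model, Kim (2026). To our knowledge, the optimal power at such levels has not been found when the covariance is unknown.

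We determine it in the model of WX and give a test that attains it. Formula (2) becomes a special case of a formula that holds uniformly over all levels. Down to an explicit exponentially small level, the unknown spikes cost no power. Below it they can cost a great deal, and we find the exact loss.

Section 2 states the model and Section 3 defines the test. Section 4 contains the main results. Section 5 treats $\Sigma_1\ne\Sigma_2$, Section 6 evaluates the formulas, and Section 7 discusses their scope. Proofs are in the Appendix.

## 2. Model and assumptions

All parameters may vary with $n$.

**Assumption 1.** $n\to\infty$ and $p\to\infty$.

**Assumption 2.** $\Sigma_1=\Sigma_2=\Sigma=V\Lambda V^T+\sigma^2I_p$, where $V$ is $p\times r$ with orthonormal columns, $\Lambda$ is diagonal and positive, and $\sigma>0$. A fixed integer $k\ge2$ with $k>r\ge0$ is known.

Let $(V,\tilde V)$ be an orthogonal matrix and put

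$$\theta=\frac{\mu_1-\mu_2}{\sqrt\tau},\quad \omega=\frac{\|\tilde V^T\theta\|^2}{\sigma^2},\quad N=n-2,\quad q=p-r-1,\quad b=\sqrt{Nq}.$$

**Assumption 3.** $\theta^TV(\Lambda+\sigma^2I_r)^{-1}V^T\theta=O(1)$.

Assumption 3 does not restrict $\omega$. It holds for every shift orthogonal to the principal space, and for all the local alternatives of WX under their Assumptions 1–4.

Let $Y$ be the $(N+1)\times p$ matrix whose first row is $(\bar X_1-\bar X_2)^T/\sqrt\tau$ and whose other rows are $N$ orthonormal within-sample contrasts. Its rows are independent and normal with covariance $\Sigma$. Its mean is $e\theta^T$, where $e=(1,0,\dots,0)^T$. Write $G=YY^T$.

## 3. Methodology

### 3.1. Motivation

If $\Sigma$ is known, one can refer $\|\tilde V^T(\bar X_1-\bar X_2)\|^2/(\tau\sigma^2)$ to $\chi^2_{q+1}$. We call this the *oracle test*. At a fixed level it needs $\omega$ of order $\sqrt p$, and its power is (2).

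Smaller levels need larger $\omega$. Once $\omega$ exceeds $b$, the mean difference itself produces an outlying eigenvalue of $G$ (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2012). Discarding the leading eigenvectors then discards signal, a danger also noted by P. Wang (2026). The outlying eigenvalue is not itself evidence against $H_0$, because a spike could have produced it. The evidence lies in the angle between its eigenvector and $e$. We therefore combine this angle with a projected statistic.

### 3.2. New test

Suppose $\min(N,p)>k$ and put $d=N+1-k$. Let $\lambda_1\ge\dots\ge\lambda_{N+1}$ be the eigenvalues of $G$, and let $u_i$ be the coordinates of $e$ in a corresponding orthonormal eigenbasis. Define

$$w=\sum_{i>k}u_i^2,\qquad m=\frac1w\sum_{i>k}\lambda_iu_i^2 .$$

With the data held fixed and $U$ uniform on the unit sphere of $\mathbb R^d$, set

$$P_1=\Pr\{\mathrm{Beta}(d/2,k/2)\le w\},\qquad P_2=\Pr\Big(\sum_{i=1}^d\lambda_{k+i}U_i^2\ge m\Big).$$

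Let $\gamma=1/\min(N,p)$ and

$$T=P_2\min(1,P_1/\gamma),\qquad P=T(1-\gamma\log T),\qquad Q=\Phi^{-1}(1-P). \tag{3}$$

The test rejects when $Q>\Phi^{-1}(1-\alpha)$, that is, when $P<\alpha$.

**Remark 1.** $P_1$ is a principal component test of the kind studied by Läuter et al. (1998), and $P_2$ is a rotation p-value (Langsrud, 2005). Multiplying p-values is Fisher's method, whose large deviation optimality is due to Littell and Folks (1971). The truncation at $\gamma$ prevents a loss at fixed levels. No simulation is needed, since $P_2$ is a tail probability of a Gaussian quadratic form (Imhof, 1961).

## 4. Theoretical results

The null distribution requires no spiked structure.

**Theorem 1.** *If $\Sigma_1=\Sigma_2$ is positive definite and $H_0$ holds, then $Q\sim N(0,1)$ exactly.*

For $\omega>0$ let

$$D_0(\omega)=\frac12\Big\{\omega-q\log\Big(1+\frac\omega q\Big)\Big\},\qquad \tilde\omega=\min\Big(\omega,\frac{b^2}{\omega}\Big),\qquad c=\frac{(\omega-\tilde\omega)^2}{\omega(N+\omega)},$$

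$$D=D(\omega)=D_0(\tilde\omega)+\frac N2\log\frac{N+\omega}{N+\tilde\omega}, \tag{4}$$

$$\Gamma=(1-c)^2\frac{\omega^2(q+2\omega)}{2(q+\omega)^2}+\frac{N(\omega-\tilde\omega)^3}{2\omega(N+\omega)^2},\qquad v^2=\frac{\Gamma}{2D}. \tag{5}$$

At $\omega=0$ put $D=0$ and $v=1$. Finally let

$$\pi(\omega,\alpha)=\Phi\Big(\frac{\sqrt{2D}-\Phi^{-1}(1-\alpha)}{v}\Big).$$

**Theorem 2.** *Suppose Assumptions 1–3 hold.*

*(a) If $D=o(N^{3/2})$, then*

$$\frac{Q-\sqrt{2D}}{v}\xrightarrow{\mathcal L}N(0,1),\qquad\text{and hence}\qquad \sup_{0<\alpha<1}\big|\Pr(P<\alpha)-\pi(\omega,\alpha)\big|\to0 .$$

*(b) If $D\to\infty$ at any rate, then $-\log P/D\to1$ in probability.*

**Remark 2.** For $\omega=O(\sqrt p)$ we have $\sqrt{2D}=\omega/\sqrt{2p}+o(1)$ and $v\to1$, which gives (2). Also $D\le N/4+(N/2)\log(1+\omega/N)$. Thus (a) applies whenever $\log(1+\|\mu_1-\mu_2\|/\sigma)=o(\sqrt n)$.

Next we show that this power cannot be improved. Call a test *valid at level $\alpha$* if it has level $\alpha$ at every common mean, both for $\Sigma$ and for each matrix

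$$\Sigma+\frac{\sigma^2\omega}{N+1}\psi\psi^T,\qquad\|\psi\|=1,\quad V^T\psi=0. \tag{6}$$

Such a test may use the true $V,\Lambda,\sigma$ and $\omega$. Every test that has level $\alpha$ over models with at most $r+1$ spikes is valid. Let $\mathcal A(\omega)$ be the set of mean pairs with $V^T\theta=0$ and $\|\theta\|^2=\sigma^2\omega$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and let $\varphi$ be valid at an arbitrary level $\alpha=\alpha_n$.*

*(a) If $D=o(N^{3/2})$, then $\inf_{\mathcal A(\omega)}E\varphi\le\pi(\omega,\alpha)+o(1)$.*

*(b) If $D\to\infty$ and $\liminf\log(1/\alpha)/D>1$, then $\inf_{\mathcal A(\omega)}E\varphi\to0$.*

The two theorems locate the level at which the oracle can no longer be matched.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) If $\log(1/\alpha)\le D_0(b)$, the powers of test (3) and the oracle test differ by $o(1)$ along every sequence satisfying Assumption 3.*

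*(b) If $\liminf p/n>0$ and $\liminf\log(1/\alpha)/D_0(b)>1$, there is a sequence $\omega$ at which the oracle power tends to one, while $\inf_{\mathcal A(\omega)}E\varphi\to0$ for every valid test.*

**Remark 3.** Let $p/n\to\infty$ and $\omega=tb$ with $t$ fixed. Then

$$\frac DN\to\begin{cases}t^2/4,&t\le1,\\ \log t+1/(4t^2),&t>1.\end{cases} \tag{7}$$

In particular $D_0(b)\sim n/4$. The function in (7) is already known as the limiting mutual information of the spiked Wigner model with a Gaussian prior (Lelarge and Miolane, 2019). The absence of a loss for $t<1$ is related to the contiguity of subcritical spectra (Onatski et al., 2013). For normal limits of log p-values in fixed dimension, see Lambert and Hall (1982).

## 5. Unequal variance

For $\Sigma_1\ne\Sigma_2$ we use the reduction of Scheffé (1943) and Bennett (1951), as P. Wang (2026) does. Let $\tilde X_{ji}$, $i<n_j$, be orthonormal contrasts within sample $j$, and redefine $N=\min(n_1,n_2)-1$. Keep the first row of $Y$ and take the others to be

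$$\tau^{-1/2}\big(\tilde X_{1i}/\sqrt{n_1}-\tilde X_{2i}/\sqrt{n_2}\big)^T,\qquad i\le N .$$

Put $\Omega=(\Sigma_1/n_1+\Sigma_2/n_2)/\tau$. If $\Sigma_j$ has $r_j$ spikes, then $\Omega$ has at most $r_1+r_2$.

**Theorem 4.** *With this $Y$, Theorem 1 holds for all positive definite $\Sigma_1,\Sigma_2$. If $N,p\to\infty$ and Assumptions 2 and 3 hold with $\Omega$ in place of the common covariance, then Theorem 2 and Corollary 1(a) also hold.*

## 6. Numerical studies

Table 1 evaluates the limit (7); it is not a simulation. It gives the signal at which the power crosses one half when $p/n\to\infty$.

**Table 1.** Required value of $\omega/b$.

| $\log(1/\alpha)/N$ | 0.25 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| Oracle test | 1.00 | 1.41 | 2.00 | 2.83 | 4.00 |
| Test (3), the best valid test | 1.00 | 1.47 | 2.62 | 7.35 | 54.6 |

For $q/N=1$, $10$ and $100$, the threshold $D_0(b)/N$ equals $0.153$, $0.207$ and $0.234$.

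## 7. Concluding remarks

At ordinary levels, the complement of the leading components suffices to attain the optimal power. At exponentially small levels, our test also draws on the angle between these components and the group contrast.

The results have three limitations.

- As in WX, the data are normal, the background is spherical and $r$ is bounded. At a fixed level, P. Wang (2026) is more general in these respects.
- The loss in Corollary 1(b) arises because one further spike is possible. It is not claimed when the exact number of spikes is known and all are strong.
- For unequal covariances we have not determined the optimal power below the level in Corollary 1(a).

## Appendix

The test is scale invariant, so take $\sigma=1$. The constant $C$ and the constants in $\lesssim$ and $\asymp$ do not depend on $n$. "W.h.p." means with probability tending to one. Put

$$\nu=\min(N,q),\qquad M=\max(N,q),\qquad\eta=\nu^{-2/11},$$

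$$z(h)=N+q+h+\frac{b^2}h=\frac{(N+h)(q+h)}h,\qquad s(h)=N+\frac{b^2}h .$$

Then $b^2=\nu M$ and $D_0'(h)=N/\{2s(h)\}$. Write $\beta=D_0'(\omega)$. For $0<h<b$ write

$$\epsilon=1-h/b,\qquad g=z(h)-z(b)=\epsilon^2b^2/h .$$

By passing to subsequences, it suffices to treat three cases.

- **Case 0:** $\omega=O(\sqrt q)$.
- **Case I:** $\omega/\sqrt q\to\infty$ and $\omega<b/(1-2\eta)$. Here we take $h=\min\{\omega,(1-6\eta)b\}$.
- **Case II:** $\omega\ge b/(1-2\eta)$. Here we take $h=b^2/\omega$.

In Cases I and II, $o_*$ denotes a term of order $o_P(\sqrt\Gamma)+O_P(D/N)$.

We use two standard results. First, an $l\times q$ standard Gaussian matrix has largest singular value at most $\sqrt q+\sqrt l+t$, and for $l\le q$ smallest singular value at least $\sqrt q-\sqrt l-t$. Each bound fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Second, for a standard Gaussian vector $Z$ and a Lipschitz vector field $f$,

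$$E\{\langle Z,f(Z)\rangle-\operatorname{div}f(Z)\}^2\le E\|f(Z)\|^2+E\|\nabla f(Z)\|_F^2. \tag{8}$$

This follows from the second-order Stein identity (Bellec and Zhang, 2021).

**Lemma 1.** *We have $D'=(1-c)D_0'$ and*

$$\Gamma\asymp\min\Big(N,\frac{\omega^2}{q+\omega}\Big)\lesssim D\le D_0(\omega)\asymp\frac{\omega^2}{q+\omega}. \tag{9}$$

*In Cases I and II, $\Gamma\to\infty$, and $\epsilon^{-2}$ and $\log(2+D)$ are $o_*$. If $D=o(N^{3/2})$, then $o_*=o_P(\sqrt\Gamma)$. In Case II, $\log N=o_*$. In Case I, $D=D_0(\omega)+o(\sqrt\Gamma)$ and $\Gamma\sim\beta^2(2q+4\omega)$.*

**Proof.** The first identity follows by differentiation, and (9) is immediate for $\omega\le b$. For $\omega>b$ put $\bar w=(N+\tilde\omega)/(N+\omega)\ge\tilde\omega/\omega$. Then

$$1-c=\tilde\omega/\omega+(1-\tilde\omega/\omega)\bar w\in[\bar w,2\bar w].$$

The two terms of (5), divided by $N\omega/(N+\omega)$, are of orders $\bar w$ and $(1-\bar w)(1-\tilde\omega/\omega)^2$. So $\Gamma\asymp\min(N,\omega)$. Moreover $D\ge D_0(b)\asymp\min(N,b)$, and for $\omega\ge2b$ the last term of (4) is $\gtrsim\min(N,\omega)$. This proves (9).

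If $\epsilon\le1/2$, then $\omega\ge b/2$ and $\Gamma\gtrsim\nu$, while $\epsilon^{-2}\le\nu^{4/11}$. By (9), either $D\asymp\Gamma\lesssim N$ or $\Gamma\asymp N$. This gives the claims about $\log(2+D)$ and $D/N$. In Case II, $\Gamma\gtrsim\sqrt N$.

In Case I with $\omega>b$, we have $c\lesssim\eta^2b/(N+b)$ on $[b,\omega]$. Integration gives $D_0-D\lesssim\eta^3\nu=\nu^{5/11}=o(\sqrt\Gamma)$. The second term of (5) is $O(\eta^2\Gamma)$. ∎

**Lemma 2.** *Let $Z$ be an $N\times q$ standard Gaussian matrix, and let $W=ZZ^T$ have eigenvalues $\ell_1\ge\dots\ge\ell_N$. For an independent $y\sim N_N(0,I)$ put $H(\lambda)=\lambda y^T(\lambda-W)^{-1}y$. Then $\ell_1\le z(b)+o_P(\eta^2b)$. For nonrandom $h$ with $\epsilon\ge2\eta$, $z=z(h)$ and $R=(z-W)^{-1}$,*

$$\operatorname{tr}WR=h+O_P\Big(\frac h{\nu\epsilon^3}\Big),\qquad \log\det(z-W)=N\log s(h)+2D_0(h)+O_P(1/\epsilon). \tag{10}$$

*With $\sigma_h^2=2(N+h)^2/\{N(1-h^2/b^2)\}$, the first error in (10) is $o_P(\sigma_h)$, and*

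$$-H'(z)=\frac{(1+o_P(1))h^2}{b^2-h^2},\qquad \frac{2z^2\operatorname{tr}R^2}{\sigma_h^2}\xrightarrow P1,\qquad\frac{H(z)-N-h}{\sigma_h}\xrightarrow{\mathcal L}N(0,1). \tag{11}$$

**Proof.** The second formula of (10) is equivalent to

$$\log\det(I-W/z)=h-N\log(1+h/N)-q\log(1+h/q)+O_P(1/\epsilon).$$

So (10) is symmetric in $N$ and $q$, and we may assume $N\le q$ while proving it.

Define the 1-Lipschitz function

$$\Xi(Z)=\max_{0\le i<N}\{\ell_{i+1}^{1/2}-\sqrt{N-i}-\sqrt q\}.$$

Deleting $i$ rows, interlacing and the singular value bound give $\Xi<\log N$ w.h.p. This proves the claim about $\ell_1$.

Let $\chi=\min\{1,(1+\log N-\Xi)_+\}$ and $\kappa=h/b$, and allow any $\epsilon\ge\eta/2$. Where $\chi>0$,

$$z-\ell_{i+1}\ge g+ib/(2N)-C\sqrt q\log N\ge(g+ib/N)/2 .$$

Therefore $\|R\|_F^2\lesssim\min\{N/g^2,N/(gb)\}$, and $\|RZ\|_F^2\lesssim q\|R\|_F^2\lesssim\kappa^2/\epsilon^2$.

The derivative of $RZ$ in the direction $B$ is $RB(I+Z^TRZ)+RZB^TRZ$. The Hilbert–Schmidt norm of this linear map is at most

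$$\|R\|_F(\sqrt q+Cq\|R\|_F)+\|RZ\|_F^2\lesssim\kappa/\epsilon^2 .$$

Write $A=A(h)=\operatorname{tr}WR$. Then $\operatorname{tr}R=(N+A)/z$, $\langle Z,RZ\rangle=A$, and the divergence of $RZ$ is $(q+A)\operatorname{tr}R+\|RZ\|_F^2$. Also

$$zA-(N+A)(q+A)=(A-h)(b^2/h-A).$$

Applying (8) to $\chi RZ$ gives

$$E\big[\,|(A-h)(b^2/h-A)|\,;\ \Xi<\log N\big]\lesssim z\kappa/\epsilon^2. \tag{12}$$

At $\epsilon=\eta/2$ the right side is $o(\eta^2b^2)$, so there $A\le(1+2\eta/3)b$ w.h.p. Since $A$ increases with $h$, the same event gives $b^2/h-A\ge\epsilon b^2/(3h)$ for all $h$ with $\epsilon\ge\eta$. Let $\mathcal E$ be its intersection with $\{\Xi<\log N\}$. By (12),

$$E[\,|A-h|;\mathcal E]\lesssim\frac{z\kappa^2}{\epsilon^3b}\lesssim\frac h{N\epsilon^3}. \tag{13}$$

Next,

$$-\log\det\{I-W/z(h)\}=\int_0^hA(t)\frac{|z'(t)|}{z(t)}\,dt .$$

Replacing $A(t)$ by $t$ gives the stated main term. Since $|z'(h)|\le2\epsilon/\kappa^2$, the first bound in (13) shows that the expected error on $\mathcal E$ is $\lesssim\int_0^hb^{-1}(1-t/b)^{-2}dt\le1/\epsilon$. Thus (10) holds for $\epsilon\ge\eta$.

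Now drop the assumption $N\le q$. The trace $\operatorname{tr}WR$ is convex in $z$. Apply (10) at $z\pm tg$ for a small fixed $t$. This changes $h$ by order $t\epsilon h$, which dominates the error because $\nu\epsilon^4\to\infty$. It changes $dh/dz=-h^2/(b^2-h^2)$ by a factor $1+O(t)$. Taking difference quotients and letting $t\downarrow0$ gives

$$\operatorname{tr}WR^2=(1+o_P(1))\,h^2/(b^2-h^2).$$

We have $-H'(z)=y^TWR^2y$ and $\|WR^2\|/\operatorname{tr}WR^2=O_P\{1/(\nu\epsilon^3)\}$. Chebyshev's inequality gives the first claim of (11). The second follows from $z^2\operatorname{tr}R^2=N+A+z\operatorname{tr}WR^2$.

Finally, $h/\nu\le(N+h)/\sqrt{N\nu}$, so

$$\frac{h}{\nu\epsilon^3\sigma_h}\lesssim\nu^{-1/2}\epsilon^{-5/2}\to0 .$$

Given $W$, the quadratic form $H(z)$ has mean $N+A$ and variance $2z^2\operatorname{tr}R^2$. Its largest weight is $1+O_P\{h/(\nu\epsilon^2)\}=o_P(\sigma_h)$. Lyapunov's theorem completes the proof. ∎

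The next lemma controls the effect of the spikes, whatever their size.

**Lemma 3.** *Let $A$ be a nonrandom symmetric matrix of order $N+1$, and let $\rho>0$. Suppose its eigenvalues are at least $x-\rho$, none equals $x$, and at most one exceeds $x$. Let $K$ be $(N+1)\times r$ with i.i.d. centred nondegenerate normal rows. Then, uniformly in $A,x,\rho$ and the row covariance,*

$$e^T\{(x-A-KK^T)_+-(x-A)_+\}e=O_P(N^{-1})\,e^T\phi(A)e,\qquad\phi(t)=\frac{\rho^3}{|x-t|(\rho+|x-t|)} .$$

**Proof.** Consider the circle $\zeta=x-\rho+\rho\exp(i\vartheta)$, $0<\vartheta<2\pi$. Put $R=(\zeta-A)^{-1}$ and $f=K^TRe$. By Cauchy's formula and the Woodbury identity, the left side equals

$$\frac1{2\pi i}\oint(x-\zeta)\,f^T(I-K^TRK)^{-1}f\,d\zeta .$$

For $t\ge x-\rho$,

$$\operatorname{Re}\frac{\exp\{i(\vartheta-\pi)/2\}}{t-\zeta}=\frac{(t-x+2\rho)\sin(\vartheta/2)}{|t-\zeta|^2}\ge\frac{|x-\zeta|}{2|t-\zeta|^2}.$$

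Hence the Hermitian part of $\exp\{i(\vartheta-\pi)/2\}(I-K^TRK)$ is at least $|x-\zeta|B/2$, where $B=K^TR^*RK$. The integrand is therefore bounded in modulus by $2\|B^{-1/2}f\|^2$.

This bound depends only on the column space of $K$, so we may take $K$ standard Gaussian. We have $R^*R\succeq(2\rho)^{-2}\Pi$ for a projection $\Pi$ of rank at least $N$ that does not depend on $\zeta$. Thus w.h.p. $B\succeq NI/(8\rho^2)$ on the whole circle. Also $E\|f\|^2=r\|Re\|^2$, and

$$\oint\frac{|d\zeta|}{|\zeta-t|^2}=\frac{2\pi\rho}{|x-t|(t-x+2\rho)}\lesssim\frac{\phi(t)}{\rho^2}.$$

Markov's inequality gives the result. ∎

We now separate the spikes from the rest of the data. Put $Y_0=Y\tilde V$, $K=YV$ and $G_0=Y_0Y_0^T$. Then $G=G_0+KK^T$, and $K$ is independent of $Y_0$. Rotating the columns of $Y_0$ so that its first row lies on the first axis gives

$$G_0=\begin{pmatrix}0&0\\0&W\end{pmatrix}+\begin{pmatrix}\sqrt a\\y\end{pmatrix}\begin{pmatrix}\sqrt a\\y\end{pmatrix}^T .$$

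Here $W,y$ are as in Lemma 2, and $a=e^TG_0e\sim\chi^2_{q+1}(\omega)$ is independent of them.

The largest eigenvalue $\lambda_*$ of $G_0$ is the zero on $(\ell_1,\infty)$ of the increasing function $\lambda-a-H(\lambda)$. By interlacing and $k>r$,

$$\lambda_{i+k}(G)\le\lambda_{i+1}(G_0)\le\ell_i\le\lambda_i(G_0). \tag{14}$$

Since $G_0$ dominates a central Wishart matrix with $q$ degrees of freedom, all eigenvalues of $G_0$, $G$ and $W$ are at least $q-3b$ w.h.p.

Put $\xi_1=a-q-\omega$, so that $\xi_1/\sqrt{2q+4\omega}\to N(0,1)$. Let

$$P_*=\Pr(U^TG_0U\ge a\mid G_0),$$

where $U$ is uniform on the unit sphere of $\mathbb R^{N+1}$.

**Lemma 4.** *In Case I, $\lambda_*\le z(b)+\min(g/4,b/2)$ w.h.p. In Case II, with $s=N+h$,*

$$\lambda_*=z(h)+o_P(g),\qquad\lambda_*-a=s\{1+O_P(N^{-1/2})\},$$

$$L_*:=\tfrac12\log\det(\lambda_*-W)-\tfrac N2\log(\lambda_*-a)=D+\sqrt\Gamma\,\xi+o_*, \tag{15}$$

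*where $\xi$ is a function of $Y_0$ and tends in law to $N(0,1)$. In Case II we also have $-\log P_*\le L_*+o_*$.*

**Proof.** In Case I put $h_1=(1-\epsilon/2)b$. At $\lambda=z(h_1)$, (11) gives

$$\lambda-a-H(\lambda)=b^2/h_1-\omega+O_P(\sqrt{M/\epsilon})\ge\epsilon b/6-o_P(\epsilon b).$$

So $\lambda_*<z(h_1)$ w.h.p., which proves the first claim.

In Case II put

$$z=z(h),\qquad \xi_2=H(z)-s,\qquad t_0=\frac h{\omega-h},\qquad \bar w=\frac s{N+\omega}.$$

We use the relations

$$\beta=\frac N{2s},\qquad \frac sz=\frac N{N+\omega},\qquad q+\omega=\frac{\omega s}N,\qquad 1+t_0\asymp\frac1\epsilon,\qquad \epsilon\sigma_h^2\asymp\frac{s^2}N\le z .$$

The function $\lambda-a-H(\lambda)$ equals $-\xi_1-\xi_2$ at $z$. By (11), its slope is $1+t_0(1+o_P(1))$ throughout any window of width $o(g)$ around $z$. Moreover

$$\frac{\xi_1+\xi_2}{1+t_0}=O_P(\sqrt{\epsilon z}),\qquad \frac{\sqrt{\epsilon z}}g\lesssim(\nu\epsilon^3)^{-1/2}\to0 .$$

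Hence, for some $\hat t$ with $\hat t/t_0\to1$ in probability,

$$\Delta:=\lambda_*-z=\frac{\xi_1+\xi_2}{1+\hat t},\qquad \lambda_*-a-s=\Delta-\xi_1=\frac{\xi_2-\hat t\xi_1}{1+\hat t}=O_P(s/\sqrt N).$$

Lemma 2 gives $\Delta^2\operatorname{tr}R^2=O_P(1)$ and $\Delta\operatorname{tr}R=2\beta\bar w\Delta+o_P(1)$. Taylor expansion and (10), with $s(h)=N+\omega$, now give

$$L_*=D+\beta\{(1-\hat c)\xi_1-\hat c\,\xi_2\}+O_P(1/\epsilon),\qquad\hat c=\frac{1-\bar w}{1+\hat t}.$$

Since $c=(1-\bar w)/(1+t_0)$, both $\hat c/c$ and $(1-\hat c)/(1-c)$ tend to one in probability. The variables $\xi_1,\xi_2$ are independent and asymptotically normal, and

$$\beta^2\{(1-c)^2(2q+4\omega)+c^2\sigma_h^2\}=\Gamma .$$

This proves (15).

To bound $P_*$, work in the eigenbasis of $G_0$. The event defining it is

$$\sum_{i\ge2}\{\lambda_*-\lambda_i(G_0)\}U_i^2\le\lambda_*-a .$$

By (14), this ellipsoid in $\mathbb R^N$ contains the one with coefficients $\lambda_*-\ell_2,\dots,\lambda_*-\ell_N$ and $\lambda_*-q+3b$. W.h.p., $1\le(\lambda_*-q+3b)/(\lambda_*-\ell_1)\le N^C$. So the smaller ellipsoid has volume at least $N^{-C}\exp(-L_*)$ times that of the unit ball.

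A uniform point of the smaller ellipsoid has expected squared length at most

$$N^{-1}(\lambda_*-a)\operatorname{tr}(\lambda_*-W)^{-1}=\bar w\,[1+O_P\{(N\epsilon)^{-1/2}\}].$$

Since $1-\bar w\gtrsim\epsilon\sqrt{\nu/N}$ dominates this error, Markov's inequality shows that w.h.p. at least a fraction $1/N$ of the ellipsoid lies in the unit ball. On that ball, the density of $(U_2,\dots,U_{N+1})$ is $\gtrsim N^{-1/2}$ times the uniform density. Thus $P_*\ge N^{-C}\exp(-L_*)$ w.h.p. ∎

In Case I define $\xi=\xi_1/\sqrt{2q+4\omega}$.

**Lemma 5.** *In Cases I and II, if $V^T\theta=0$, then $-\log P\ge D+\sqrt\Gamma\,\xi+o_*$.*

**Proof.** *Step 1: a deterministic bound.* For $z>\lambda_{k+1}$ put

$$F(z)=\sum_{i>k}(z-\lambda_i)u_i^2=w(z-m),\qquad L(z)=\frac12\sum_{i>k}\log\frac{z-\lambda_i}{F(z)},\qquad X=-\frac d2\log w .$$

For positive definite $A$ of order $d$, $E(U^TAU)^{-d/2}=(\det A)^{-1/2}$. This is the normalization of the angular Gaussian density (Tyler, 1987). Markov's inequality with $A=\operatorname{diag}(z-\lambda_{k+i})$ gives $-\log P_2\ge L(z)-X$, simultaneously for all such $z$.

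If $w$ has the beta law defining $P_1$, the density of $X$ is at most $Cx^{k/2-1}\exp(-x)$. Hence $-\log P_1\ge X-C\log(2+X)$. Now use $T\le\min(P_2,P_1P_2/\gamma)$ and $P\le T(1-\log T)$ to obtain

$$L(z)\le-\log P+C\log(2-\log P)+\min(X,C\log\nu). \tag{16}$$

*Step 2: the last term is $o_*$.* Let $c_0>0$ be a small constant. If $\omega\ge c_0\sqrt{\nu q}$, then $\Gamma\gtrsim\nu$ and the claim is clear. Otherwise we show that $X=O_P(1)$.

Relative to $H_0$, the law of $(G_0,K)$ has density $\Psi(a)$, where

$$\Psi(t)=\exp(-\omega/2)\sum_{j\ge0}\frac{(\omega t/4)^j}{j!\,((q+1)/2)_j},\qquad0\le\frac{\Psi'}{\Psi}\le\frac{\omega}{2q}. \tag{17}$$

Apply one independent Haar rotation to $G_0$, $K$ and $e$. This does not change $w$. Given the rotated $G_0$ and $K$, the rotated $e$ has density proportional to $\Psi(U^TG_0U)$ on the sphere.

In the eigenbasis of $G_0$, the second-moment matrix of this law is diagonal. Integration by parts along rotations of the $(i,j)$ plane gives

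$$EU_i^2-EU_j^2=2\{\lambda_i(G_0)-\lambda_j(G_0)\}\,E\big(U_i^2U_j^2\,\Psi'/\Psi\big).$$

By Lemma 4 the spectrum has diameter $\lesssim N+b$ w.h.p. Summing over $j$ gives $(N+1)EU_i^2-1\le Cc_0N\,EU_i^2$. For small $c_0$, therefore, $EU_i^2\le2/N$. The conditional mean of $1-w$ is then at most $2k/N$, and $X=O_P(1)$.

On $\{-\log P\le2D\}$, the remaining logarithmic term in (16) is $o_*$ by Lemma 1. On the complement the conclusion holds w.h.p., since $\sqrt\Gamma=o(D)$. So it suffices to find $z$ with $L(z)\ge D+\sqrt\Gamma\xi+o_*$.

*Step 3: Case I.* Take $z=z(h)$ and $s=s(h)$. Since $z-\ell_N\le5s$ w.h.p., (10) and (14) give

$$\sum_{i>k}\log\{(z-\lambda_i)/s\}\ge2D_0(h)-O_P(1/\epsilon).$$

We have $F(z)\le e^T(z-G)_+e$. The identity $(z-t)^{-1}=\{1+t/(z-t)\}/z$ and Lemma 4 give, w.h.p.,

$$s\,e^T(z-G_0)^{-1}e\lesssim1+\frac{s(q+h)}{zg}=1+\frac{qh+h^2}{\epsilon^2(qh+b^2)}\lesssim\epsilon^{-2}.$$

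Apply Lemma 3 conditionally on $G_0$, with $x=z$ and $\rho=5s$. It yields

$$F(z)\le\bar F-\xi_1+O_P\{s/(N\epsilon^2)\},\qquad\bar F=z(h)-q-\omega=s+h-\omega .$$

Here $\bar F=(1+O(\eta))s$ and $N/(2\bar F)=(1+O(\eta))\beta$. Concavity of the logarithm gives

$$L(z)\ge J(h)+\beta\xi_1+o_*,\qquad J(t)=D_0(t)+\frac N2\log\frac{s(t)}{z(t)-q-\omega}.$$

Now $J(\omega)=D_0(\omega)$ and

$$J'(t)=\frac{Nz'(t)}2\Big\{\frac1{s(t)}-\frac1{s(t)+t-\omega}\Big\}.$$

If $h\ne\omega$, then $\omega-h\lesssim\eta b$ and $|z'|\lesssim\eta$ on $[h,\omega]$. Therefore

$$|J(h)-J(\omega)|\lesssim\frac{N\eta^3b^2}{(N+b)^2}\le\eta^3\nu=o(\sqrt\Gamma).$$

Lemma 1 finishes this case.

*Step 4: Case II.* Take $z=\lambda_*$ and $s=N+h$. Put $\delta=\epsilon^2\min(\omega,N+b)/4$, $x_j=z(b)+j\delta$ for $j=1,2$, and

$$f(t)=\frac{\lambda_*-x_1}\delta(x_2-t)_+-\frac{\lambda_*-x_2}\delta(x_1-t)_+ .$$

W.h.p., $\ell_1\le x_1-\delta/2$ and $\lambda_*\ge x_2+g/3$. The function $f$ is then nonnegative, equals $\lambda_*-t$ for $t\le x_1$, and vanishes at $\lambda_*$. By (14),

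$$F(\lambda_*)\le e^Tf(G)e,\qquad e^Tf(G_0)e=\lambda_*-a .$$

Apply Lemma 3 at $x_1$ and $x_2$ with $\rho=6(N+b)$. The coefficients in $f$ are $O_P(g/\delta)$. We claim that w.h.p., at both points,

$$(g/\delta)\,e^T\phi(G_0)e\lesssim s/\epsilon^2. \tag{18}$$

If $\omega\le N+b$, then $g=4\delta$ and $\phi(t)\le\rho^2(1+8t/g)/x_j$ on the spectrum of $G_0$. Since $\rho^2/x_j\lesssim N$, the left side of (18) is $\lesssim N(1+a/g)\lesssim s/\epsilon^2$.

If $\omega>N+b$, then $\delta\asymp\epsilon^2\rho$ and $g/\delta\asymp\omega/\rho$. The squared length of $e$ off the top eigenvector of $G_0$ is at most $\min\{1,(\lambda_*-a)/(\lambda_*-\ell_1)\}$. Considering $\epsilon\ge1/2$ and $\epsilon<1/2$ separately shows that this is $\lesssim s/\omega$, and that $\rho+g\gtrsim\omega$. The left side of (18) is thus

$$\lesssim\frac\omega\rho\Big(\frac s\omega\,\frac\rho{\epsilon^2}+\frac{\rho^3}{\epsilon^2\omega^2}\Big)=\frac{s+\rho^2/\omega}{\epsilon^2}\lesssim\frac s{\epsilon^2}.$$

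Hence $F(\lambda_*)\le(\lambda_*-a)[1+O_P\{1/(N\epsilon^2)\}]$. Since $\lambda_*-\ell_N\lesssim N+\omega$, (14) gives

$$L(\lambda_*)\ge L_*-\frac{k-1}2\log\frac{N+\omega}s-O_P(\epsilon^{-2})\ge L_*-O_P(D/N+\epsilon^{-2}).$$

Now apply (15). ∎

We turn to the theorems. Theorem 3 is proved before Theorem 2, which uses it.

**Proof of Theorem 1.** Under $H_0$, $OY$ has the law of $Y$ for every orthogonal $O$. So, given the eigenvalues, $(u_i)$ may be taken uniform on the sphere. Then $w$ has the stated beta law and is independent of the uniform vector $(u_i)_{i>k}/\sqrt w$.

Almost surely $\lambda_k>\lambda_{k+1}>\lambda_{N+1}$. Hence $P_1$ and $P_2$ are independent and uniform on $(0,1)$. It follows that

$$\Pr(T\le t)=(1-\gamma)t+\gamma t(1-\log t)=t(1-\gamma\log t),$$

so $P$ is uniform. ∎

**Proof of Theorem 3.** We first reduce $\varphi$ to a test based on $Y_0$. The data are equivalent to $Y$ and the independent vector $(n_1\bar X_1+n_2\bar X_2)/\sqrt n$, whose mean is free under both hypotheses. Integrate this vector out against $N_p(0,tI+\Sigma)$.

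The resulting test has level $\alpha$ at $\Sigma$, and its minimum power is at least that of $\varphi$. For $t$ large enough it has level $2\alpha$ at all the matrices (6), because adding $tI$ makes the corresponding normal laws arbitrarily close in total variation. Next integrate out $K$, which has the same law in all these models. It remains to bound the average power when $\tilde V^T\theta$ is uniform on the sphere of radius $\sqrt\omega$.

*Cases 0 and I.* The likelihood ratio against the null model with covariance $\Sigma$ is the increasing function (17). By the Neyman–Pearson lemma, the oracle test has the largest average power. In Case 0 this power is $\pi(\omega,\alpha)+o(1)$, uniformly in $\alpha$.

In Case I, the $\chi_q^2$ density at $t\ge q$ is of order $(\sqrt q/t)\exp\{-D_0(t-q)\}$. W.h.p. $a-q\ge\sqrt q$. Integrating over $[a,a+a/(a-q)]$ then shows that the oracle p-value is

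$$\gtrsim\frac{\sqrt q}{a-q}\exp\{-D_0(a-q)\}.$$

Also $D_0(a-q)=D_0(\omega)+\beta\xi_1+O_P(1)$ and $\log(\omega/\sqrt q)\lesssim\log(2+D)$. By Lemma 1, the average power is at most

$$\Pr\{D+\sqrt\Gamma\,\xi+o_*\ge\log(1/\alpha)\}+o(1). \tag{19}$$

*Case II.* Mix the null models (6) over uniform $\psi$. Under this mixture, $Y_0$ is a standard Gaussian matrix plus $\sqrt{\omega'}\,U(\tilde V^T\psi)^T$. Here $U$ is uniform, $\omega'=\omega\chi^2_{N+1}/(N+1)$, and all these variables are independent.

The event $0\le\omega'-\omega\le\sqrt{q+\omega}/N$ has probability $\varpi\gtrsim\sqrt{q+\omega}/(\omega\sqrt N)$. Since $\omega^2/(q+\omega)=N\omega/(N+h)$,

$$\log(1/\varpi)\le C+\log N+D/N=o_* .$$

Let $\mathbb Q_0$ be the mixture conditioned on this event. The test has level $2\alpha/\varpi$ under $\mathbb Q_0$. Let $\mathbb Q_1$ be the same law with $U$ replaced by $e$. For a mixture $\bar\Psi$ of the increasing functions (17),

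$$\frac{d\mathbb Q_1}{d\mathbb Q_0}=\frac{\bar\Psi(a)}{E_U\bar\Psi(U^TG_0U)}\le\frac1{P_*}.$$

The total variation distance between $\mathbb Q_1$ and our alternative equals that between the two laws of $a$, and it is $O(1/N)$. For $\omega\ge q$ this follows from $\sqrt{\omega'}-\sqrt\omega\le1/N$. For $\omega<q$, write $a=\chi_q^2+(\sqrt\omega+Z_1)^2$ with $Z_1$ standard normal, and use that the $\chi^2_q$ density is unimodal and $O(q^{-1/2})$.

Split according to whether $P_*<N\alpha/\varpi$. The average power is at most

$$\Pr(P_*<N\alpha/\varpi)+O(1/N).$$

Lemma 4 gives (19) again.

Part (b) follows from (19), since $\sqrt\Gamma=o(D)$. For (a), $o_*=o_P(\sqrt\Gamma)$. For each fixed $t$, the normal tail formula gives

$$\log(1/\alpha)=D+t\sqrt\Gamma\quad\Longrightarrow\quad\Phi^{-1}(1-\alpha)=\sqrt{2D}+tv+o(v). \tag{20}$$

By monotonicity in $\alpha$, the bound (19) equals $\pi(\omega,\alpha)+o(1)$ uniformly. ∎

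**Proof of Theorem 2.** *Case 0.* First assume $H_0$. By rotation invariance we may treat $e$ as uniform and independent of $(G_0,K)$. Let $\Pi$ project onto the last $d$ eigenvectors of $G$.

The matrices $\Pi(G-qI)\Pi$ and $G_0-qI$ have norms $O_P(N+b)$, and their difference has rank at most $k+r$. Hence

$$w(m-q)-(a-q)=O_P\{(N+b)/N\}=o_P(\sqrt q),$$

and $w\to1$ in probability.

The same holds for $m',a'$ computed from a second, independent uniform vector. The two vectors are asymptotically orthogonal, so $(m-q,m'-q)/\sqrt{2q}\to N_2(0,I)$. Given the spectrum, $m$ and $m'$ are i.i.d. Thus the conditional distribution function of $(m-q)/\sqrt{2q}$ has mean tending to $\Phi$ and variance tending to zero, as in Hoeffding (1952). Since $\Pr(P_1<\gamma)\to0$,

$$Q=(a-q)/\sqrt{2q}+o_P(1). \tag{21}$$

Under the alternative, the law of $(G_0,K)$ is unchanged if the direction of $\tilde V^T\theta$ is made uniform. By Assumption 3, the second moment of its likelihood ratio is at most $\exp\{\omega^2/(2q)+O(1)\}$. This is bounded, so (21) persists by contiguity. Since $(a-q-\omega)/\sqrt{2q}\to N(0,1)$, part (a) follows.

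*Cases I and II.* First let $V^T\theta=0$. Test (3) is valid at every level by Theorem 1, and its power is constant on $\mathcal A(\omega)$. Lemma 5 and Theorem 3(b) therefore give (b).

For (a), put $S=(-\log P-D)/\sqrt\Gamma$. Lemma 5 gives $S\ge\xi-o_P(1)$, while (19) gives $\limsup\Pr(S>t)\le1-\Phi(t)$ for every $t$. The bounded variable $\arctan S-\arctan\xi$ thus has a negative part tending to zero in probability, and its mean is at most $o(1)$. Hence $S-\xi\to0$ in probability, and (20) gives (a).

Under Assumption 3, a nonzero $V^T\theta$ changes the law of $K$ contiguously and leaves that of $Y_0$ unchanged. Both conclusions therefore persist. Uniformity in $\alpha$ follows from Pólya's theorem. ∎

**Proof of Corollary 1.** (a) For orthogonal shifts, the oracle is at least as powerful as test (3), and its power depends only on $\omega$. In Cases 0 and I, the proof of Theorem 3 bounds it by $\pi(\omega,\alpha)+o(1)$. Theorem 2 gives the claim.

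In Case II we show that test (3) has power tending to one. If $D\ge2D_0(b)$, use Theorem 2(b). Otherwise $\Gamma\lesssim D_0(b)$, and Lemma 1 gives $D-D_0(b)\gtrsim\eta D_0(b)$. Therefore

$$\{D-\log(1/\alpha)\}/\sqrt\Gamma\gtrsim\eta\sqrt\nu\to\infty,$$

and Theorem 2(a) applies.

(b) Choose $\omega$ with $D_0(\omega)=(1+t)\log(1/\alpha)$, where $t>0$ is fixed. Since $D_0(lb)\le l^2D_0(b)$ for $l\ge1$, eventually $\omega\ge(1+2c_1)b$, with $c_1>0$ independent of $t$.

As $N\lesssim b$, the function $c$ is bounded away from zero on $[(1+c_1)b,\infty)$. The identity $D'=(1-c)D_0'$ and convexity of $D_0$ give $D\le(1-c_2)D_0(\omega)$, with $c_2>0$ independent of $t$. For small $t$, Theorem 3(b) applies. By the Chernoff bound, the oracle p-value is at most $\exp\{-(1+o_P(1))D_0(\omega)\}$, so the oracle power tends to one. ∎

**Proof of Theorem 4.** The rows of the new $Y$ are independent and normal with covariance $\Omega$, and $EY=e\theta^T$. The assertions concern only the law of $Y$, so the preceding results apply. ∎

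## References

Aoshima M, Yata K. Two-sample tests for high-dimension, strongly spiked eigenvalue models. Statist Sinica 2018;28:43–62.

Bai Z, Saranadasa H. Effect of high dimension: by an example of a two sample problem. Statist Sinica 1996;6:311–29.

Baik J, Ben Arous G, Péché S. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. Ann Probab 2005;33:1643–97.

Bellec PC, Zhang CH. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. Ann Statist 2021;49:1864–903.

Benaych-Georges F, Nadakuditi RR. The singular values and vectors of low rank perturbations of large rectangular random matrices. J Multivariate Anal 2012;111:120–35.

Bennett BM. Note on a solution of the generalized Behrens–Fisher problem. Ann Inst Statist Math 1951;2:87–90.

Blanchard G, Fermanian JB. Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. In: Foundations of Modern Statistics. Springer, 2023.

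Chen SX, Qin YL. A two-sample test for high-dimensional data with applications to gene-set testing. Ann Statist 2010;38:808–35.

Davidson KR, Szarek SJ. Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, Vol. I. North-Holland, 2001. p. 317–66.

Hoeffding W. The large-sample power of tests based on permutations of observations. Ann Math Statist 1952;23:169–92.

Imhof JP. Computing the distribution of quadratic forms in normal variables. Biometrika 1961;48:419–26.

Kim I. High-confidence minimax testing with prescribed errors. 2026; arXiv:2606.31593.

Lambert D, Hall WJ. Asymptotic lognormality of P-values. Ann Statist 1982;10:44–64.

Langsrud Ø. Rotation tests. Stat Comput 2005;15:53–60.

Läuter J, Glimm E, Kropf S. Multivariate tests based on left-spherically distributed linear scores. Ann Statist 1998;26:1972–88.

Lelarge M, Miolane L. Fundamental limits of symmetric low-rank matrix estimation. Probab Theory Related Fields 2019;173:859–929.

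Littell RC, Folks JL. Asymptotic optimality of Fisher's method of combining independent tests. J Amer Statist Assoc 1971;66:802–6.

Onatski A, Moreira MJ, Hallin M. Asymptotic power of sphericity tests for high-dimensional data. Ann Statist 2013;41:1204–31.

Scheffé H. On solutions of the Behrens–Fisher problem, based on the t-distribution. Ann Math Statist 1943;14:35–44.

Tyler DE. Statistical analysis for the angular central Gaussian distribution on the sphere. Biometrika 1987;74:579–89.

Wang P. When does covariance adjustment cost power in high-dimensional two-sample mean tests? 2026; arXiv:2612.45183.

Wang R, Xu X. High-dimensional two-sample test under spiked covariance. Manuscript. [WX]

Wang R, Xu X. On two-sample mean tests under spiked covariances. J Multivariate Anal 2018;167:225–49.
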